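# The smallest detectable variable importance in monotone regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric $R^2$ importance of a group of features has a degenerate influence function when it equals zero, and Williamson, Gilbert, Simon and Carone left inference at that point open. We determine how small an importance can be detected when the regression function is monotone but otherwise arbitrary. Suppose that the outcome is bounded with variance bounded away from zero, that the features have a density on the unit cube bounded above and away from zero, and that $q\ge2$ features lie outside the group. If the density is $\gamma$-Hölder in these $q$ features, the minimax separation rate is $n^{-\kappa}$, up to constants, where

$$\kappa=\min\left\{\frac{(1+\gamma)(2q+1)}{q(q+2+2\gamma)},\ \frac{q+1}{2q}\right\}.$$

The exponent does not involve the size of the group. Not knowing the feature distribution leaves the rate unchanged exactly when $\gamma\ge(q-1)/2$. When no smoothness is assumed ($\gamma=0$), the rate is attained by a rank test. This test has finite-sample level for every feature distribution, provided that the conditional mean of the bounded outcome is a monotone function of the retained features alone.

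**Keywords:** conditional mean independence; isotonic regression; minimax testing; nonparametric $R^2$; variable importance.

## 1 Introduction

Consider $n$ independent copies of $(X,Y)\sim P$, where $X$ is a vector of $p$ features and $Y$ is an outcome. For a group $s\subseteq\{1,\ldots,p\}$, write $U=X_s$ for its $k$ features and $Z=X_{(-s)}$ for the remaining $q=p-k$. With $\mu_P(x):=E_P(Y\mid X=x)$ and $\mu_{P,s}(z):=E_P(Y\mid Z=z)$, Williamson et al. (2017) measure the importance of the group by

$$\Psi_s(P):=\frac{\Phi_s(P)}{\mathrm{var}_P(Y)},\qquad \Phi_s(P):=E_P\{\mu_P(X)-\mu_{P,s}(Z)\}^2 .$$

They obtain an efficient estimator when both regressions are estimated with squared error $o_P(n^{-1/2})$ and a Donsker condition holds. Their intervals fail when $\Psi_s(P)=0$, and they pose inference at this null as an open problem.

They also show that $\Psi_s$ is unchanged by invertible transformations of individual features, and observe that an estimator need not share this property. Smoothness of $\mu_P$ does not share it either. Monotonicity survives every monotone change of measurement scale, and it is the kind of prior knowledge that they mention for the accessibility features in their housing example. It lies outside the uniform reach of their theory, however. The worst-case squared error of isotonic regression in $d\ge2$ dimensions is at least of order $n^{-1/d}$ (Han et al., 2019; Deng and Zhang, 2020).

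Some restriction is needed to test zero importance at all (Shah and Peters, 2020). Williamson et al. (2023) restore a normal limit by estimating the two $R^2$ values on separate samples. Lundborg et al. (2024) show that this sacrifices power against importances of order $o(n^{-1/2})$, and they give a minimax optimal test under Hölder conditions. The closest work under order restrictions is that of Hore et al. (2025). They test conditional independence under stochastic monotonicity by comparing ordered pairs, obtain finite-sample validity, and bound power in terms of an isotonic signal-to-noise ratio. To our knowledge, the minimax rate for detecting importance in multivariate monotone regression has not been determined.

We determine this rate for bounded outcomes of nondegenerate variance, feature densities bounded above and away from zero, every $q\ge2$, and every degree of smoothness of the density. The rate is always faster than $n^{-1/q}$. It is faster than $n^{-1/2}$ in every such dimension if the group is independent of the other features. The lower bound also shows that guarding against rough dependence has a cost even when the features are in fact independent.

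Several ingredients come from earlier work. Validity through ordered pairs follows Hore et al. (2025). One-sided matched comparisons appear in Hall et al. (1997), and density weighting in Fan and Li (1996). We take projection kernels, and priors in which the design and the regression share random signs, from Robins et al. (2008, 2009). The lower bound also uses antichains as in Han et al. (2019) and sparse mixtures as in Ingster (1997). Our weights resemble multiscale confidence bands (Dümbgen, 2003; Datta et al., 2024), and their analysis uses an interval argument similar to that of Weidl (1996). The sharp exponents come from using such a band as the weight in a matched comparison and, for the lower bound, from hiding confounding on a jump surface of random position.

Section 2 gives the models, tests and results, and Section 3 concludes. All proofs are in the Supplementary material.

## 2 Variable importance in a monotone model

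### 2.1 Parameter of interest and models

Fix $k\ge1$, $q\ge2$ and $B\ge10$. Vectors are ordered coordinatewise, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Lebesgue $L_2$ norm on $[0,1)^q$. Let $\mathcal M_0$ consist of the distributions satisfying two conditions.

* **(A1)** $Y\in[0,1]$, $\mathrm{var}_P(Y)\ge1/B$, and $\mu_P$ has a nondecreasing version $\mu:[0,1)^p\to[0,1]$.
* **(A2)** $X$ has a density $f$ on $[0,1)^p$ with $1/B\le f\le B$.

For $0<\gamma<\infty$, the model $\mathcal M_\gamma$ also requires each map $z\mapsto f(u,z)$ to be $\gamma$-Hölder. That is, its derivatives of order less than $\gamma$ are bounded by $B$, and those of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $B$.

We use the label $\mathcal M_\infty$ for the members of $\mathcal M_0$ under which $U$ and $Z$ are independent, with no smoothness required. The submodel $\mathcal M_{\rm unif}$, in which $f\equiv1$ and $Y$ is binary, is contained in all these models.

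For $\gamma\in[0,\infty]$, set

$$\bar\gamma:=\min\left\{\gamma,\frac{q-1}2\right\},\qquad \kappa:=\frac{(1+\bar\gamma)(2q+1)}{q(q+2+2\bar\gamma)} .$$

This is the exponent in the abstract, and $1/q<\kappa\le3/4$. Positive constants $c,C$ may change between occurrences. They depend only on $k,q,\gamma,B$ and on any error probabilities that have been fixed.

We first reduce the group to two-sample comparisons. For $i\in\{1,2,\ldots\}^k$, put $|i|:=\sum_j i_j$, $u_i^-:=(2^{-i_1},\ldots,2^{-i_k})$ and $u_i^+:=\mathbf 1-u_i^-$. Define

$$g_i^\pm(z):=\mu(u_i^\pm,z),\qquad d_i:=g_i^+-g_i^-\ge0 .$$

**Lemma 1.** *If $P\in\mathcal M_0$ and $\Psi_s(P)>0$, there is an index $i$ such that*

$$\|d_i\|^2\ge c\,2^{7|i|/8}\,\Psi_s(P)\qquad\text{and}\qquad\|d_{i+\mathbf 1}\|^2\le2^k\|d_i\|^2 .$$

### 2.2 Testing procedure

Let $n\ge4$ and fix a level $\alpha$. Form a training sample and a test sample, each of size $m:=\lfloor n/2\rfloor$. The comparison with index $i$ uses the disjoint boxes

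$$A^-:=\prod_{j=1}^k[2^{-i_j-1},2^{-i_j}),\qquad A^+:=\prod_{j=1}^k[1-2^{-i_j},1-2^{-i_j-1}).$$

Each has volume $v:=2^{-|i|-k}$, so the effective sample size is $N:=mv$. We suppress the dependence on $i$ where possible. Let $\mathcal I$ contain the indices with $2^{|i|}\le n^{6/7}$ and $N\ge1$. Put $\alpha_i:=\alpha\prod_j\{i_j(i_j+1)\}^{-1}$, so that $\sum_i\alpha_i=\alpha$.

**Step 1: weights.** Let $J$ be the largest integer with $2^{Jq}\le N$, and put $\tau_r:=(2^{rq}/N)^{1/2}$ for $0\le r\le J$. Given $z$, let $Q$ be the half-open dyadic cube of side $2^{-r}$ containing it, and let $Q^\pm:=Q\pm2^{-r}\mathbf 1$.

Let $\widehat D_r(z)$ be the average training outcome in $A^+\times Q^+$ minus the average in $A^-\times Q^-$. An empty first average is set to 1, and an empty second average to 0. Define

$$w(z):=\min_{0\le r\le J}\max\{\widehat D_r(z),\tau_r\}\in(0,1].$$

**Step 2: matched comparison.** Let $h$ be the largest power of 2 not exceeding $N^{-\kappa/(1+\bar\gamma)}$. Then

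$$Nh^q\le1,\qquad h^{1+\bar\gamma}\le N^{-\kappa},\qquad N^{-2}h^{-q}\le CN^{1/q-2\kappa}. \tag{1}$$

Call the dyadic cubes of side $h$ *cells*. Since $h\le2^{-J}$, the weight is constant on each cell. Given a bounded kernel $K$ on $[0,1)^q\times[0,1)^q$, put $K_h(z,z'):=h^{-q}K\{(z-a)/h,(z'-a)/h\}$ if $z$ and $z'$ lie in the same cell $a+[0,h)^q$, and $K_h(z,z'):=0$ otherwise. On the test sample, compute

$$T:=\frac1{m(m-1)v^2}\sum_{l\ne l'}1(U_l\in A^+,\,U_{l'}\in A^-)\,w(Z_l)K_h(Z_l,Z_{l'})(Y_l-Y_{l'}).$$

Collect terms to write $T=\sum_l a_lY_l$, where the $a_l$ do not involve the test outcomes. Set

$$\widehat V:=\sum_l a_l^2,\qquad V:=\frac{\|w\|^2}{N^2h^q}.$$

**Step 3: decision.** For $\gamma=0$ we use the *ordered test*. Its kernel is $K(t,t')=1\{t\in[0,\frac12)^q,\ t'\in[\frac12,1)^q\}$, and it rejects if

$$T>\{\widehat V\log(1/\alpha_i)/2\}^{1/2}\quad\text{for some }i\in\mathcal I. \tag{2}$$

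For $\gamma>0$ we use the *projection test*. Here $K$ is the kernel of the orthogonal projection in $L_2([0,1)^q)$ onto polynomials of degree less than $\gamma$, except that $K\equiv1$ for $\gamma=\infty$. With $C_0$ from Lemma 3 below, it rejects if

$$T>C_0h^{1+\bar\gamma}+(C_0V/\alpha_i)^{1/2}\quad\text{for some }i\in\mathcal I. \tag{3}$$

### 2.3 Behavior of the proposed tests

The weight has a small norm, yet it is rarely much smaller than $d_i$.

**Lemma 2.** *Let $P\in\mathcal M_0$ and $i\in\mathcal I$. Then*

*(a) $E\|w\|^2\le C(\|d_{i+\mathbf 1}\|^2+N^{-1/q})$;*

*(b) $\Pr(\int wd_i<\epsilon\|d_i\|^2/2)\le C\epsilon^2$ for every $\epsilon\in(0,1/2]$.*

Near the null, part (a) improves the variance bound by a factor $N^{-1/q}$ over a constant weight. Part (b) retains the signal, even when that signal is far too small to estimate from the training sample.

**Lemma 3.** *Let $P\in\mathcal M_\gamma$ and use the kernel assigned to $\gamma$. There are constants $C_0$ and $n_0$, depending only on $k,q,\gamma,B$, such that for every $i\in\mathcal I$, conditionally on the training sample,*

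*(a) $\mathrm{var}(T)\le C_0V$ and $E\widehat V\le C_0V$;*

*(b) $ET\le C_0h^{1+\bar\gamma}$ if $\Psi_s(P)=0$;*

*(c) $ET\ge c\int wd_i-C_0h^{1+\bar\gamma}$ if $n\ge n_0$.*

**Theorem 1.** *Fix $\gamma\in[0,\infty]$ and $\alpha,\beta\in(0,1)$.*

*(a) For every $n\ge4$, the test assigned to $\gamma$ has level $\alpha$ on $\{P\in\mathcal M_\gamma:\Psi_s(P)=0\}$. The ordered test has level $\alpha$ under every distribution on $[0,1)^p\times[0,1]$ for which $E(Y\mid X)$ is a nondecreasing function of $Z$ alone.*

*(b) There is a constant $L$ such that, for all large $n$, the test has power at least $1-\beta$ at every $P\in\mathcal M_\gamma$ with $\Psi_s(P)\ge Ln^{-\kappa}$.*

### 2.4 A matching lower bound

No procedure improves on Theorem 1 by more than a constant factor.

**Theorem 2.** *Fix $\gamma\in[0,\infty]$ and $\alpha,\epsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $n$. Every test of level $\alpha$ on $\{P\in\mathcal M_\gamma:\Psi_s(P)=0\}$, possibly randomized, has power at most $\alpha+\epsilon$ at some $P\in\mathcal M_{\rm unif}$ with $\Psi_s(P)\ge cn^{-\kappa}$. If $\gamma\ge(q-1)/2$, this remains true when the level is required only at the null distributions in $\mathcal M_{\rm unif}$.*

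The exponent for a known uniform design is therefore $(q+1)/(2q)$, and it is attainable in $\mathcal M_\gamma$ if and only if $\gamma\ge(q-1)/2$. The alternatives in Theorem 2 have independent uniform features. A test that is valid for rough densities therefore cannot recover the faster rate when the density happens to be smooth.

Detection below the $n^{-1/2}$ scale is possible if and only if $\gamma>q^2/(2q+2)-1$. Table 1 gives some values.

**Table 1.** The exponent $\kappa$, for a group of any fixed size.

| Retained features | Rough density ($\gamma=0$) | Lipschitz density ($\gamma=1$) | $U$ independent of $Z$ |
|---|---|---|---|
| $q=2$ | 5/8 | 3/4 | 3/4 |
| $q=3$ | 7/15 | 2/3 | 2/3 |
| $q=4$ | 3/8 | 9/16 | 5/8 |
| $q=10$ | 7/40 | 3/10 | 11/20 |

The same rate limits any repair of the confidence intervals at zero. Call an interval *honest* if it covers $\Psi_s(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal M_\gamma$.

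**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $n$ be large. Some honest interval has length at most $Cn^{-\kappa}$ with probability at least $1-\epsilon$ at every null distribution in $\mathcal M_\gamma$. Every honest interval has length at least $cn^{-\kappa}$ with probability at least $1-2\alpha-\epsilon$ at some null distribution in $\mathcal M_\gamma$.*

### 2.5 Invariance to transformations

The ordered test extends to arbitrary real features, including discrete ones, and to unknown directions of monotonicity. Call a function *coordinatewise monotone* if it becomes nondecreasing after the signs of some of its arguments are changed.

Reserve $n_1:=\lfloor n/3\rfloor$ observations as a reference sample. For each $e\in\{-1,1\}^p$, proceed as follows.

1. Multiply the $j$th feature by $e_j$, for every $j$.
2. In the remaining observations, replace each feature value by the number of smaller reference values divided by $n_1+1$. Break ties by attaching an independent uniform variable to each value.
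3. On these observations, compute the statistics of the ordered test for each of the $2^q$ kernels obtained by exchanging the lower and upper half-intervals in a subset of the coordinates.

The *rank test* rejects if, for some $e$ and $i$, all $2^q$ statistics exceed their thresholds in (2), with $\alpha_i$ replaced by $2^{-p}\alpha_i$. On any data set, its rejection probability is invariant under strictly monotone transformations of individual features.

**Theorem 3.** *Let $X\in\mathbb R^p$, $Y\in[0,1]$ and $\beta\in(0,1)$.*

*(a) For every $n\ge6$, the rank test has level $\alpha$ whenever $E(Y\mid X)$ is a coordinatewise monotone function of $Z$ alone.*

*(b) There is a constant $L$ such that, for all large $n$, its power is at least $1-\beta$ at every $P$ for which $\mu_P$ is coordinatewise monotone, $\mathrm{var}_P(Y)\ge1/B$, the law of $X$ has a density in $[1/B,B]$ relative to the product of its marginals, and*

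$$\Psi_s(P)\ge Ln^{-(2q+1)/\{q(q+2)\}}.$$

### 2.6 Behavior away from the null

In the theory of Williamson et al. (2017), zero is the difficult value of the parameter. In $\mathcal M_0$, zero can be tested at a polynomial rate, while two fixed positive values cannot be separated at all. The reason is that $\mu_{P,s}$ need not be monotone when the importance is positive. The argument is of the kind used by Robins and Ritov (1997).

**Proposition 1.** *For every $n$ and every test of $\Psi_s=1/12$ against $\Psi_s\le1/13$ in $\mathcal M_0$, the two worst-case error probabilities sum to at least one. In particular, no estimator of $\Psi_s$ is uniformly consistent over $\mathcal M_0$.*

## 3 Conclusion

Under (A1) and (A2), with $q\ge2$, the smallest detectable importance has order $n^{-\kappa}$. The exponent depends on the number of retained features and on what is assumed about the feature distribution. Enlarging the tested group while keeping $q$ fixed changes only the constants. Testing a group that is independent of the remaining features gives the same rate as a known uniform design. This supports, in the monotone setting, the advice of Williamson et al. (2017) to assess correlated features together.

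The constants have not been optimized and may grow quickly with $k$ and $q$, and we make no claim about performance in small samples. The projection test requires $\gamma$ and $B$, whereas the ordered and rank tests require neither. We have not treated $q\le1$, or the optimal length of confidence intervals at small positive importances.

## References

A. Datta, S. Mukherjee, and B. Sen. Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753, 2024.

H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. *The Annals of Statistics*, 48, 2020.

L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 2003.

Y. Fan and Q. Li. Consistent model specification tests: omitted variables and semiparametric functional forms. *Econometrica*, 64, 1996.

P. Hall, C. Huber, and P. Speckman. Covariate-matched one-sided tests for the difference between functional means. *Journal of the American Statistical Association*, 92, 1997.

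Q. Han, T. Wang, S. Chatterjee, and R. Samworth. Isotonic regression in general dimensions. *The Annals of Statistics*, 47, 2019.

R. Hore, J. Soloff, R. Barber, and R. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.

Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

A. Lundborg, I. Kim, R. Shah, and R. Samworth. The projected covariance measure for assumption-lean variable significance testing. *The Annals of Statistics*, 52, 2024.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

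J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48, 2020.

T. Weidl. On the Lieb–Thirring constants $L_{\gamma,1}$ for $\gamma\ge1/2$. *Communications in Mathematical Physics*, 178, 1996.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. Nonparametric variable importance assessment using machine learning techniques. *UW Biostatistics Working Paper Series*, 422, 2017.

B. Williamson, P. Gilbert, N. Simon, and M. Carone. A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*, 118, 2023.

## Supplementary material

### Proofs of lemmas and theorems

**Proof of Lemma 1.** For $u\in(0,1)^k$, let $i_j$ be the least positive integer with $2^{-i_j}\le\min(u_j,1-u_j)$. Both $u$ and $\mathbf 1/2$ lie between $u_i^-$ and $u_i^+$, so $|\mu(u,z)-\mu(\mathbf 1/2,z)|\le d_i(z)$. The points $u$ with a given index $i$ have volume at most $2^{k-|i|}$. Since $\mu_{P,s}(Z)$ is the best approximation to $\mu(X)$ by a function of $Z$,

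$$\Phi_s(P)\le E\{\mu(U,Z)-\mu(\mathbf 1/2,Z)\}^2\le B2^k\sum_i2^{-|i|}\|d_i\|^2\le C\max_i2^{-7|i|/8}\|d_i\|^2 .$$

The maximum is attained because $\|d_i\|\le1$. Take $i$ to be a maximizer. The first claim follows from $\Psi_s\le B\Phi_s$, and the second from comparing $i$ with $i+\mathbf 1$. □

**Proof of Lemma 2.** Define $D_r$ as $\widehat D_r$, with population conditional means in place of averages. Keep the values 1 and 0 when $Q^+$ or $Q^-$, respectively, lies outside the unit cube.

An average based on $M\ge0$ observations has conditional mean squared error at most $2/(M+1)$. For a box inside the cube, $M$ is binomial with mean at least $N2^{-rq}/B$, so $E(M+1)^{-1}\le B\tau_r^2$. Hence

$$E\{\widehat D_r(z)-D_r(z)\}^2\le C\tau_r^2. \tag{4}$$

*Part (b).* Every point of $A^+\times Q^+$ lies above $(u_i^+,z)$, and every point of $A^-\times Q^-$ lies below $(u_i^-,z)$. Thus $D_r(z)\ge d_i(z)$.

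If $w(z)<\epsilon d_i(z)$, then some $r$ satisfies both $\tau_r<\epsilon d_i(z)$ and $|\widehat D_r(z)-D_r(z)|>d_i(z)/2$. By (4) and the geometric growth of $\tau_r$, whenever $d_i(z)>0$,

$$\Pr\{w(z)<\epsilon d_i(z)\}\le\sum_{r:\,\tau_r<\epsilon d_i(z)}\frac{C\tau_r^2}{d_i(z)^2}\le C\epsilon^2 .$$

By Fubini's theorem and Markov's inequality, $\int d_i^2\,1(w<\epsilon d_i)\le\|d_i\|^2/2$ outside an event of probability $C\epsilon^2$. When this holds, $\int wd_i\ge\epsilon\|d_i\|^2/2$.

*Part (a).* On each line parallel to $\mathbf 1$ that meets the cube, extend $g^\pm_{i+\mathbf 1}$ by 0 before the line enters the cube and by 1 after it leaves. Their sum $G$ is nondecreasing along the line and takes values in $[0,2]$. Put

$$\omega_r(z):=G(z+2^{1-r}\mathbf 1)-G(z-2^{1-r}\mathbf 1).$$

Monotonicity gives

$$D_r(z)\le g^+_{i+\mathbf 1}(z+2^{1-r}\mathbf 1)-g^-_{i+\mathbf 1}(z-2^{1-r}\mathbf 1)\le d_{i+\mathbf 1}(z)+\omega_r(z).$$

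Let $\Omega(z):=\min_{0\le r\le J}\max\{\omega_r(z),\tau_r\}$. Bound $w(z)$ using the nonrandom level that attains this minimum. By (4), $Ew(z)^2\le C\{d_{i+\mathbf 1}(z)^2+\Omega(z)^2\}$. It remains to prove

$$\|\Omega\|^2\le CN^{-1/q}. \tag{5}$$

Write $z=z_0+t\mathbf 1$, with $z_0$ on one of the $q$ lower faces of the cube. This map has unit Jacobian, so it suffices to bound the integral over $t$ on each line.

Fix a line. For $t$ corresponding to a point of the cube and $0\le r\le J$, call $I=[t-2^{1-r},t+2^{1-r}]$ *heavy* if the increment $\omega_r(t)$ of $G$ over $I$ exceeds $\tau_r$. Note that $\tau_r^2=4^q|I|^{-q}/N$.

Level 0 is always heavy, since $\omega_0=2$. Let $r$ be the largest heavy level at $t$. If $r<J$, then $\Omega(t)^2\le\tau_{r+1}^2=2^q\tau_r^2$. If $r=J$, then $\Omega(t)^2\le4\le2^{q+2}\tau_J^2$. In both cases,

$$\Omega(t)^2\le\frac CN\sup\{|I|^{-q}:I\text{ heavy},\ t\in I\}.$$

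Select heavy intervals successively, each time taking a shortest one that is disjoint from those already selected. There are finitely many possible lengths and all the intervals lie in a bounded set, so the process ends with a finite family $(I_b)$.

Every heavy $I$ meets a selected interval. The first one that it meets, say $I_b$, satisfies $|I_b|\le|I|$, because $I$ was still eligible at that step. For $t\in I$ we then have $|I|\ge\max\{|I_b|,\mathrm{dist}(t,I_b)\}$. Since $q\ge2$,

$$\int\Omega(t)^2dt\le\frac CN\sum_b\int_{\mathbb R}\max\{|I_b|,\mathrm{dist}(t,I_b)\}^{-q}dt\le\frac CN\sum_b|I_b|^{1-q}.$$

Let $\Delta_b$ be the increment of $G$ over $I_b$. Disjointness gives $\sum_b\Delta_b\le2$, and heaviness gives $|I_b|^{-q}\le N\Delta_b^2$. Because $1\le2(q-1)/q\le2$,

$$|I_b|^{1-q}\le N^{1-1/q}\Delta_b^{2(q-1)/q}\le2N^{1-1/q}\Delta_b .$$

Summing over $b$ proves (5). □

**Proof of Lemma 3.** *Part (a).* Let

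$$\Gamma(x,x'):=\|K\|_\infty v^{-2}h^{-q}w(z)\,1(u,u'\in A^+\cup A^-;\ z,z'\text{ share a cell}).$$

This function dominates the absolute value of the symmetrized kernel of the U-statistic $T$. Also, $|a_l|\le\{m(m-1)\}^{-1}\sum_{l'\ne l}\Gamma(X_l,X_{l'})$. By (A2),

$$\zeta_1:=E\big[E\{\Gamma(X_1,X_2)\mid X_1\}^2\big]\le\frac{C\|w\|^2}v,\qquad \zeta_2:=E\,\Gamma(X_1,X_2)^2\le\frac{C\|w\|^2}{v^2h^q}.$$

The variance formula for U-statistics bounds $\mathrm{var}(T)$ by $C(\zeta_1/m+\zeta_2/m^2)$. Expanding the squares gives the same bound for $E\widehat V$. Since $Nh^q\le1$, this bound is at most $CV$.

*Parts (b) and (c).* Define

$$f^\pm(z):=\frac1v\int_{A^\pm}f(u,z)\,du,\qquad\nu^\pm(z):=E(Y\mid U\in A^\pm,Z=z).$$

Then $1/B\le f^\pm\le B$ and $\nu^-\le g_i^-\le g_i^+\le\nu^+$, and

$$ET=\iint w(z)K_h(z,z')\{\nu^+(z)-\nu^-(z')\}f^+(z)f^-(z')\,dz\,dz'. \tag{6}$$

Suppose that $\Psi_s(P)=0$. For almost every $z$, the function $\mu(\cdot,z)$ is almost everywhere constant, and by monotonicity it is constant on $(0,1)^k$. Thus, under the null,

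$$\mu(X)=\mu(\mathbf 1/2,Z)\ \text{ a.s.},\qquad\nu^+=\nu^-=g_i^-\ \text{ a.e.} \tag{7}$$

For any nondecreasing $g:[0,1)^q\to[0,1]$, the oscillations over the cells $Q$ satisfy

$$\sum_Qh^q\,\mathrm{osc}_Q(g)\le qh. \tag{8}$$

Indeed, the cells form at most $qh^{1-q}$ chains under translation by $h\mathbf 1$, and the oscillations along a chain sum to at most 1.

Consider first the ordered kernel. It vanishes unless $z\le z'$, so (6) and (7) give $ET\le0$ under the null. In general, for $z,z'\in Q$,

$$\nu^+(z)-\nu^-(z')\ge h^{-q}\int_Qd_i-\mathrm{osc}_Q(g_i^+)-\mathrm{osc}_Q(g_i^-).$$

The nonnegative function $K_h(z,z')f^+(z)f^-(z')$ has integral over $Q\times Q$ between $4^{-q}B^{-2}h^q$ and $B^2h^q$. By (6), (8) and $w\le1$, we obtain $ET\ge c\int wd_i-Ch$.

Now consider a projection kernel. Let $\Pi$ be the operator with kernel $K_h$, and put $b:=f^+\Pi f^--f^-\Pi f^+$. Since $w$ is constant on cells, (6) becomes

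$$ET=\int w(\nu^+-g_i^-)f^+\Pi f^-+\int w(g_i^--\nu^-)f^-\Pi f^++\int wg_i^-b . \tag{9}$$

For finite $\gamma$, the functions $f^\pm$ are $\gamma$-Hölder. The operator $\Pi$ reproduces their Taylor polynomials on each cell and is bounded in supremum norm uniformly in $h$. Hence $\|\Pi f^\pm-f^\pm\|_\infty\le Ch^\gamma$, and so $|b|\le Ch^{\bar\gamma}$. For $\gamma=\infty$, the functions $f^+$ and $f^-$ are proportional, so $b=0$; moreover $\Pi f^\pm\ge1/B$.

By symmetry of $K$, the function $b$ integrates to zero on every cell. We may therefore subtract a constant from $g_i^-$ on each cell in the last term of (9). By (8), this term is at most $Ch^{1+\bar\gamma}$ in absolute value. Under the null, the other two terms vanish by (7), which proves (b).

Finally, $N\ge cn^{1/7}$ for all $i\in\mathcal I$, so $\Pi f^\pm\ge1/(2B)$ for large $n$. The first term in (9) is then at least $(2B^2)^{-1}\int wd_i$ and the second is nonnegative. This proves (c). □

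**Proof of Theorem 1.** *Level.* Suppose that $E(Y\mid X)=g(Z)$ with $g$ nondecreasing, and use the ordered kernel. Condition on the training sample and the test features. Every contributing pair has $Z_l\le Z_{l'}$, so $T=\sum_la_lY_l$ has nonpositive conditional mean. The outcomes are conditionally independent and lie in $[0,1]$. By Hoeffding's inequality, the threshold in (2) is exceeded at index $i$ with probability at most $\alpha_i$. By (7), this covers every null distribution in $\mathcal M_0$.

For the projection test, Lemma 3(a,b) and Chebyshev's inequality give the same bound for (3). Summing over $i$ proves part (a).

*Power.* Let $\Psi_s(P)\ge Ln^{-\kappa}$ and take $i$ from Lemma 1. Since $\|d_i\|\le1$ and $\kappa\le3/4$, we have $cL\,2^{7|i|/8}\le n^{3/4}$. Thus $i\in\mathcal I$ when $L$ and $n$ are large.

Write $\|d_i\|^2=\lambda N^{-\kappa}$. Since $N\ge cn2^{-|i|}$, Lemma 1 also gives

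$$\lambda\ge cL\,2^{|i|/8}, \tag{10}$$

and we take $L$ large enough that $\lambda\ge1$. By Lemmas 1 and 2 and Markov's inequality, with probability at least $1-\beta/2$ the training sample satisfies

$$\int wd_i\ge c\lambda N^{-\kappa},\qquad\|w\|^2\le C(\lambda N^{-\kappa}+N^{-1/q})\le C\lambda N^{-1/q}.$$

On this event, (1) gives $V\le C\lambda N^{-2\kappa}$. By Lemma 3(a,c) and the inequalities of Chebyshev and Markov, with conditional probability at least $1-\beta/2$,

$$T\ge(c\lambda-C\lambda^{1/2})N^{-\kappa},\qquad\widehat V\le C\lambda N^{-2\kappa}.$$

The threshold in (2) or (3) is then at most $C(\lambda/\alpha_i)^{1/2}N^{-\kappa}$. The test therefore rejects provided that $\lambda\alpha_i$ exceeds a fixed constant. As $1/\alpha_i$ is a polynomial in $i$, it is at most $C2^{|i|/8}$. By (10), $\lambda\alpha_i\ge cL$, and a sufficiently large $L$ completes the proof. □

**Proof of Theorem 2.** We construct one prior on null distributions and one on $\mathcal M_{\rm unif}$. The construction has three parameters: an integer $R\ge1$, a number $\eta\in(0,1]$, and a switch $\iota\in\{0,1\}$. We use $\iota=0$ only with $R=1$.

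*Step 1: a random jump surface.* Let $H:=1/\lceil n^{1/q}\rceil$ and, in this proof, $h:=H/R$. Partition $[0,1)^q$ into *blocks* of side $H$, indexed by $\{0,\ldots,H^{-1}-1\}^q$. The height of a block is the sum of its indices. Call a block *central* if its height is $H^{-1}-1$. The number of central blocks is of order $H^{1-q}$.

Partition each central block into cells of side $h$, indexed by $\{0,\ldots,R-1\}^q$, with heights defined in the same way. Independently for each central block, draw $S$ uniformly from $\{\lfloor R/2\rfloor,\ldots,R-1\}$, and *mark* its cells of height $S$. The block has $\binom{S+q-1}{q-1}\ge cR^{q-1}$ marked cells. In total, at least $ch^{1-q}$ cells are marked.

*Step 2: the priors.* Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^q$, with $0\le\varphi\le1/2$ and $|\partial_j\varphi|\le1/q$ for all $j$. Put $\chi(u):=2u_1-1$. Give each marked cell an independent uniform sign $\sigma$ and a label $\xi\in\{0,1\}$.

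Let $Y$ be binary with conditional mean $\mu$ defined as follows. Set $2\mu-1=-3/4$ on blocks below the central height and, within central blocks, on cells below the marked height. Set $2\mu-1=3/4$ on the blocks and cells above these heights. On a marked cell with local coordinate $t\in[0,1)^q$, set

$$2\mu(u,z)-1=\tfrac14\{\sigma+\bar t+\xi\varphi(t)\chi(u)\},\qquad\bar t:=q^{-1}\textstyle\sum_jt_j .$$

This expression is nondecreasing in $(u,t)$ and lies in $[-3/4,3/4]$. If $z\le z'$ lie in different blocks, or in different cells of one block, the corresponding height strictly increases. Hence $\mu$ is nondecreasing on the whole cube. Also $\mu\in[1/8,7/8]$, so $\mathrm{var}(Y)\ge7/64\ge1/B$.

* Under the **null prior**, all $\xi=0$. The density is $f=1+\iota\eta\sigma\varphi(t)\chi(u)$ over marked cells and $f=1$ elsewhere. Here $\Psi_s=0$.
* Under the **alternative prior**, $f\equiv1$ and the $\xi$ are independent Bernoulli$(\eta)$ variables.

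Since $\int\chi=0$, the vector $Z$ is uniform under every one of these distributions.

Under the alternative, each marked cell with $\xi=1$ contributes $h^q\|\varphi\|^2/192$ to $\Phi_s$. Given the marks, the number of such cells is binomial with mean at least $c\eta h^{1-q}$. If $\eta h^{1-q}\to\infty$, Chebyshev's inequality therefore gives

$$\Psi_s\ge4\Phi_s\ge c\eta h\quad\text{with prior probability tending to one.} \tag{11}$$

*Step 3: matching one observation.* Write $y=2Y-1$. Given $Z$ in a marked cell, the density of $(U,y)$ relative to the uniform law on $[0,1)^k\times\{-1,1\}$ is

$$(1+\iota\eta\sigma\varphi\chi)\{1+y(\sigma+\bar t)/4\}\qquad\text{or}\qquad1+y(\sigma+\bar t+\xi\varphi\chi)/4,$$

under the null and the alternative, respectively. These densities, and those outside marked cells, lie in $[1/4,4]$. When $\iota=1$, their averages over $(\sigma,\xi)$ are both equal to

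$$1+y(\bar t+\eta\varphi\chi)/4 .$$

Call a cell *informative* if it contains at least $1+\iota$ observations. In a marked cell that is not informative, the two averaged likelihoods agree.

In a marked cell with $j$ observations, each averaged likelihood is within $\eta C^j$ of their common value at $\eta=0$. For the null, this follows from $(1+\eta)^j-1\le\eta2^j$. For the alternative, it follows because $\xi=1$ has probability $\eta$.

*Step 4: the divergence.* Condition on $Z_1,\ldots,Z_n$. Their law is the same for all parameter values, so the priors are unchanged and the data in different blocks are independent under each mixture. Only the central blocks differ between the two mixtures.

Fix a central block containing $M$ observations and $D\le M$ informative cells. Let $L_0$ and $L_1$ be its two mixture likelihoods. Given $S$, the likelihoods factor over cells. By Step 3, they agree unless an informative cell is marked, and they always differ by at most $\eta C^M$. An informative cell is marked with probability at most $2D/R$. Averaging over $S$ gives

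$$|L_1-L_0|\le2\eta C^MD/R,\qquad L_0\ge4^{-M}.$$

The Kullback–Leibler divergence for this block is at most its chi-squared divergence. After enlarging $C$, this is at most $\eta^2R^{-2}C^M1(D\ge1)$.

We have $\Pr(D\ge1\mid M)\le M^2R^{-q}$. For $\iota=1$, this is a union bound over pairs of observations. For $\iota=0$, it holds because $R=1$. Moreover, $M$ is binomial with mean $nH^q\le1$, so $E(M^2C^M)$ is bounded by a constant.

Summing over central blocks and averaging over $Z_1,\ldots,Z_n$, we find that the two mixture laws $\mathbb Q_0$ and $\mathbb Q_1$ of the sample satisfy

$$\mathrm{KL}(\mathbb Q_1,\mathbb Q_0)\le CH^{1-q}\eta^2R^{-q-2}=C\eta^2h^{q+2}H^{-2q-1}. \tag{12}$$

*Step 5: the parameters.* If $\gamma<(q-1)/2$, take $\iota=1$ and $R=\lceil Hn^{\kappa/(1+\gamma)}\rceil$. Otherwise take $\iota=0$ and $R=1$. In both cases $h\asymp n^{-\kappa/(1+\bar\gamma)}$. Let $\eta:=\delta h^{\bar\gamma}$ for a small constant $\delta>0$.

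When $\iota=0$, the null prior is supported on $\mathcal M_{\rm unif}$. When $\iota=1$, we have $1/2\le f\le3/2$. In that case $f-1$ is a sum of smooth bumps with disjoint supports, whose derivatives of order $j\le\lceil\gamma\rceil$ in $z$ are bounded by $C\delta h^{\gamma-j}$. The null prior is therefore supported on $\mathcal M_\gamma$ for small $\delta$.

Since $h^{q+2+2\bar\gamma}\asymp H^{2q+1}$, (12) and Pinsker's inequality give

$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le C\delta. \tag{13}$$

Since $\bar\gamma<q-1$, we have $\eta h^{1-q}\to\infty$. By (11), the alternative prior gives probability $1-o(1)$ to $\{\Psi_s\ge c\delta n^{-\kappa}\}$. By (13), a level-$\alpha$ test has average power at most $\alpha+C\delta$ under this prior. Its power at some distribution with $\Psi_s\ge c\delta n^{-\kappa}$ is thus at most $\alpha+C\delta+o(1)$. Choose $\delta$ with $C\delta\le\epsilon/2$. □

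**Proof of Corollary 1.** Apply Theorem 1 with level $\epsilon$ and type II error $\alpha$. Report $[0,Ln^{-\kappa}]$ if the test accepts and $[0,1]$ otherwise. This interval proves the first claim.

For the second, use the priors above. Under $\mathbb Q_1$, an honest interval contains a point of size at least $cn^{-\kappa}$ with probability at least $1-\alpha-o(1)$. By (13), it does so under $\mathbb Q_0$ with probability at least $1-\alpha-\epsilon$. Under $\mathbb Q_0$ it also contains zero with probability at least $1-\alpha$. Both events occur with probability at least $1-2\alpha-\epsilon$ under $\mathbb Q_0$, and hence under some null distribution. □

**Proof of Theorem 3.** *Level.* Let $E(Y\mid X)=g(Z)$ with $g$ coordinatewise monotone, and fix $e$ and $i$. A strict inequality between ranks implies the corresponding weak inequality between feature values. Hence one of the $2^q$ kernels, determined by $e$ and the directions of $g$, uses only pairs with $g(Z_l)\le g(Z_{l'})$.

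Condition on everything except the test outcomes. By Hoeffding's inequality, the statistic for this kernel exceeds its threshold with probability at most $2^{-p}\alpha_i$. Summing over $e$ and $i$ proves (a).

*Power.* Take the signs $e$ that make the regression nondecreasing, and absorb them into $X$. Let $F_j$ be the distribution function of $X_j$, and let $\theta_j$ be its tie-breaking variable. Put

$$W_j:=F_j(X_j-)+\theta_j\{F_j(X_j)-F_j(X_j-)\}.$$

Then $W_j$ is uniform and $X_j=F_j^{-1}(W_j)$ almost surely. The ranks of $W_j$ are the tie-broken ranks of $X_j$. Under the product of the marginals of $X$, the vector $W$ is uniform on the cube, so under $P$ its density lies in $[1/B,B]$. The $\theta_j$ are independent of $(X,Y)$, so $(W,Y)$ has a nondecreasing regression function and the same importance as $(X,Y)$.

All boxes, cubes and half-cells used by the test are unions of dyadic cubes of a common side $\rho\asymp n^{-6/7}$. Here we use $2^{|i|}\le n^{6/7}$ and $h\ge cn^{-5/8}$. On the scale of $W_j$, the corresponding cut points are reference order statistics. Successive cut points are separated by $\rho(n_1+1)+O(1)\asymp n^{1/7}$ uniform spacings. By binomial tail bounds and a union bound, all these gaps lie in $[\rho/2,2\rho]$ with probability at least $1-Cn\exp(-cn^{1/7})$.

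Condition on such a reference sample. Let $\Lambda_j$ be the increasing piecewise linear bijection of the unit interval that sends the cut points to the successive multiples of $\rho$. Its slopes lie in $[1/2,2]$. Thus the law of $(\Lambda_1(W_1),\ldots,\Lambda_p(W_p),Y)$ belongs to $\mathcal M_0$, with $B$ replaced by $2^pB$, and its importance is unchanged. Almost surely, these transformed features give the same statistics as the ranks.

The proofs of Lemma 3(a,c) for the ordered kernel use only that $0\le K\le1$ and $\iint K=4^{-q}$. They therefore apply to all $2^q$ kernels. Apply the power argument of Theorem 1 to each kernel at the same index $i$, with level $2^{-p}\alpha$ and type II error $2^{-q-1}\beta$. A union bound completes the proof. □

**Proof of Proposition 1.** Let $Y$ be binary with $\mu=1/2+\chi(u)/4$, where $\chi(u)=2u_1-1$. Under $f\equiv1$, we have $\Phi_s=1/48$ and $\Psi_s=1/12$.

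Now partition $[0,1)^q$ into cubes of side $h$, give each an independent uniform sign $\sigma$, and set $f=1+\sigma\chi(u)/2$ over that cube. Then $E(\chi\mid Z)=\sigma/6$ and $E(\chi^2\mid Z)=1/3$. Hence $\Phi_s=11/576$ and $\mathrm{var}(Y)\ge143/576$, so $\Psi_s\le1/13$. All these distributions belong to $\mathcal M_0$.

The vector $Z$ is uniform in both cases. When no two of $Z_1,\ldots,Z_n$ share a cube, averaging over the signs gives exactly the conditional law obtained with $f\equiv1$. The two laws of the sample are therefore within $n^2h^q$ in total variation. Let $h\to0$. □
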